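\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{fact}{Bootstrap for sample quantiles}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BL}{\mathrm{BL}_1}

\title{Cramer's Rule and the Bootstrap\\ for Distributional Synthetic Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Van Dijcke, Gunsilius and Wright showed that the bootstrap for distributional synthetic controls is consistent at Gaussian-almost every configuration of quantile functions. Their proof relies on the differentiability theory of Lipschitz maps on Banach spaces. We give an elementary proof. The optimal weights are the best of finitely many explicit candidates, and by Cramer's rule the same candidate remains best under small perturbations unless a certain polynomial vanishes. The zero set of that polynomial is null because a nonzero polynomial in one variable has finitely many roots. The argument also gives an explicit sufficient condition for consistency.
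\end{abstract}

\section{Introduction}

Since \citet{gunsilius} introduced distributional synthetic controls, researchers have been able to estimate a counterfactual quantile function as a convex combination of the quantile functions of untreated units. Inference is delicate because the weights can have a kink where a control unit enters or leaves the combination. \citet[Theorem A-1]{vgw}, henceforth VGW, showed that the bootstrap is nonetheless consistent in the supremum norm, except on a set of populations that is null under any non-degenerate Gaussian measure. In this paper, we prove their theorem by elementary means.

The difficulty is to show that the weights are differentiable almost everywhere. VGW's proof, the only one we are aware of, writes the weights as the fixed point of a projection and obtains Lipschitz continuity by carrying a sensitivity lemma of \citet{dafermos} over to Banach spaces. It then applies the infinite-dimensional Rademacher theorem of \citet{aronszajn}, and passes from G\^ateaux to Hadamard differentiability by a theorem of \citet{zajicek} on porous sets. We use none of these steps. Once we know which controls receive positive weight, the weights solve a linear system. It is therefore enough to show that this set of controls is locally constant almost everywhere, and Cramer's rule supplies a polynomial that vanishes wherever it is not.

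Our argument draws on two literatures. First, its ingredients are classical in optimization and probability. Solving a quadratic program face by face goes back at least to \citet{markowitz}. The device of adding one to each entry of a Gram matrix appears in the nearest-point algorithm of \citet{wolfe}, and \citet{werenski} use the Gram matrix of displacements to compute barycentric weights in Wasserstein space. That optimal faces are generically stable is known for broad classes of finite-dimensional programs \citep{pataki,bolte}. That zero sets of polynomials are Gaussian-null is also well known; see the survey by \citet{bogachev}. We prove the cases we need. Our contribution is the observation that they suffice for VGW's theorem.

Second, several papers study related inference problems. \citet{wied} drops the sign constraints in a distribution-regression version of the method, which yields closed-form weights and Gaussian limits. Our proof shows that the constrained problem almost always reduces locally to such a closed form. \citet{canen} construct confidence sets for simplex-valued weights that remain valid on the boundary. In their Section 2.3.2 they tell faces apart by the zero patterns of generic projections, an idea close to our Step 2. \citet{alvarez} develop inference for regularized quantile mixtures with many components. These papers analyze different procedures from the bootstrap considered here.

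Section \ref{sec:approach} defines the estimator and its bootstrap. Section \ref{sec:results} gives the proof and examines the exceptional set, and Section \ref{sec:conclusion} concludes.

\section{Statistical Approach}\label{sec:approach}

\subsection{Data}

Unit $j=0$ is treated after period $t^*$, and units $j=1,\dots,J$ are controls. For each unit $j$ and period $t=1,\dots,T$ we observe $n$ draws from a distribution $F_{jt}$, all draws being independent. Let $Q_{jt}$ be the restriction of $F_{jt}^{-1}$ to an interval $\cQ$. This interval is either $[0,1]$, with endpoint values defined by one-sided limits, or $[q_1,q_2]$ with $0<q_1<q_2<1$. Write $Q_t=(Q_{0t},\dots,Q_{Jt})$ and $Q=(Q_1,\dots,Q_T)$.

We view $Q_t$ as a point of the Hilbert space $\mathcal{H}=L^2(\cQ)^{J+1}$. We view $Q$ as a point of the space $\mathbb{D}$ of $(J+1)\times T$ arrays of bounded Borel functions on $\cQ$, normed by the largest supremum norm of an entry. A Gaussian measure on $\mathcal{H}$, with any mean, is \emph{non-degenerate} if its covariance operator $C$ satisfies $\langle Cu,u\rangle>0$ for all $u\neq0$.

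\subsection{Estimation}

Let $\Delta^J$ be the probability simplex in $\mathbb{R}^J$. For $f=(f_0,\dots,f_J)\in\mathcal{H}$, let $\lambda(f)$ minimize the loss
\begin{equation}\label{eq:loss}
\Big\|\sum_{j=1}^J\lambda_jf_j-f_0\Big\|_{L^2(\cQ)}^2\qquad\text{over }\lambda\in\Delta^J,
\end{equation}
with ties broken by any measurable rule.\footnote{Some displays in VGW write the loss as an integral over $[0,1]$. Their theorem treats the estimator as a function on $L^2(\cQ)^{J+1}$ and their Hessian is an integral over $\cQ$, so the weights are fitted on $\cQ$, as in \citet[equation (3)]{disco}.} The counterfactual quantile function and the quantile difference in period $t$ are
\begin{equation}\label{eq:maps}
\Phi_t(Q)=\frac1{t^*}\sum_{s=1}^{t^*}\sum_{j=1}^J\lambda_j(Q_s)\,Q_{jt},
\qquad
\Psi_t(Q)=Q_{0t}-\Phi_t(Q).
\end{equation}
They are estimated by evaluating these maps at the array $\widehat Q$ of empirical quantile functions. The bootstrap draws $n$ observations with replacement from each cell $(j,t)$, independently across cells, and evaluates the same maps at the resulting array $\widetilde Q$. In particular, it re-estimates the weights. We write $\E_B$ for expectation over the resampling given the data, and $\BL$ for the real functions on the relevant normed space that are $1$-Lipschitz and bounded by $1$ in absolute value.

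\section{Results}\label{sec:results}

\subsection{The consistency of the bootstrap}

The following conditions are implied by Assumption 1 of VGW.

\begin{assumption}\label{ass}
One of the following holds:
\begin{enumerate}
\item[(i)] $\cQ=[0,1]$, and each $F_{jt}$ is supported on a compact interval, on which it is continuously differentiable with positive derivative;
\item[(ii)] $\cQ=[q_1,q_2]$, and each $F_{jt}$ is continuously differentiable with positive derivative on $[F_{jt}^{-1}(q_1)-\varepsilon,\,F_{jt}^{-1}(q_2)+\varepsilon]$ for some $\varepsilon>0$.
\end{enumerate}
In addition, $Q_{1s},\dots,Q_{Js}$ are linearly independent in $L^2(\cQ)$ for each $s\le t^*$.
\end{assumption}

Linear independence is equivalent to VGW's condition that the Gram matrix of the controls be positive definite.

For $f\in\mathcal{H}$, define the $J\times J$ matrix
\[
A(f)=\big(1+\langle f_j-f_0,\;f_k-f_0\rangle\big)_{j,k=1}^J .
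\]
For nonempty $S\subseteq\{1,\dots,J\}$, let $A_S(f)$ be its principal submatrix indexed by $S$. For $j\in S$, let $D_{S,j}(f)$ be the determinant of $A_S(f)$ after the column indexed by $j$ is replaced by the vector of ones $\one$. Set
\[
p(f)=\prod_{S\neq\emptyset}\ \prod_{j\in S}D_{S,j}(f).
\]
The next proposition carries the whole argument.

\begin{proposition}\label{prop}
If $f_1,\dots,f_J$ are linearly independent and $p(f)\neq0$, then $\lambda:\mathcal{H}\to\mathbb{R}^J$ is Fr\'echet differentiable at $f$. Moreover, $\gamma\{p=0\}=0$ for every non-degenerate Gaussian measure $\gamma$ on $\mathcal{H}$.
\end{proposition}

\begin{proof}
\emph{Step 1: Listing the candidates.} For $x\in\mathbb{R}^J$,
\[
x^\top A(f)\,x=\Big(\sum_jx_j\Big)^2+\Big\|\sum_jx_j(f_j-f_0)\Big\|^2 .
\]
On $\Delta^J$ this equals one plus the loss \eqref{eq:loss}. It vanishes only if $\sum_jx_j=0$ and $\sum_jx_jf_j=0$, which forces $x=0$. Hence $A(f)$ is positive definite, and so is $A(g)$ for all $g$ near $f$. For such $g$ the minimizer $\lambda=\lambda(g)$ is unique, by strict convexity.

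Let $S$ be its support. A small mass can be moved in either direction between any two coordinates in $S$, so the partial derivatives $2(A(g)\lambda)_j$, $j\in S$, are all equal. Since the weights sum to one, $\lambda$ equals
\begin{equation}\label{eq:cand}
w_S(g)=\frac{A_S(g)^{-1}\one}{\one^\top A_S(g)^{-1}\one},\qquad\text{extended by zeros outside }S.
\end{equation}
For every nonempty $S$, formula \eqref{eq:cand} defines a candidate whose entries sum to one. It is a smooth function of $g$ near $f$, because inner products and matrix inversion are smooth and the denominator is positive. Call $S$ \emph{feasible at $g$} if $w_S(g)$ has no negative entry. Feasible candidates lie in $\Delta^J$, so $\lambda(g)$ is the feasible candidate with the smallest loss.

\medskip\noindent\emph{Step 2: The same candidate wins near $f$.} By Cramer's rule, the entry of $w_S(f)$ at $j\in S$ is a positive multiple of $D_{S,j}(f)$, which is nonzero because $p(f)\neq0$. This has two consequences. First, these entries keep their signs near $f$, so the same sets are feasible at all $g$ near $f$. Second, $w_S(f)$ has support exactly $S$, so the candidates at $f$ are distinct. As the minimizer is unique, one feasible candidate $w_{S^*}(f)$ has strictly smaller loss than every other feasible candidate. These finitely many strict inequalities persist near $f$ by continuity. Thus $\lambda=w_{S^*}$ on a neighborhood of $f$, which proves the first claim.

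\medskip\noindent\emph{Step 3: The zero set of $p$ is null.} In the determinant $D_{S,j}$, subtract the column of ones from every other column. This removes the added $1$ from their entries. Hence $p(f)$ is a homogeneous polynomial, of degree $d$ say, in the inner products $\langle f_j-f_0,f_k-f_0\rangle$. If the differences $f_j-f_0$ are orthonormal, each $D_{S,j}(f)$ is the determinant of an identity matrix with one column replaced by $\one$, so $p(f)=1$. The open set $\{p\neq0\}$ is therefore nonempty.

Let $X\sim\gamma$. Its covariance operator $C$ is self-adjoint and injective, so it has dense range. We can thus choose $u\neq0$ such that $v=Cu$ satisfies $p(v)\neq0$, and by homogeneity we can scale $u$ so that $\langle Cu,u\rangle=1$. Put $\xi=\langle X,u\rangle$ and $Y=X-\xi v$. Then $\xi$ is normal with variance one. It is independent of $Y$, because the two are jointly Gaussian and
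\[
\operatorname{Cov}\big(\xi,\langle Y,z\rangle\big)=\langle Cu,z\rangle-\langle v,z\rangle=0\qquad\text{for all }z\in\mathcal{H}.
\]
For each $y\in\mathcal{H}$, the function $r\mapsto p(y+rv)$ is a polynomial in which $r^{2d}$ has coefficient $p(v)\neq0$, so it has finitely many roots. Conditioning on $Y$ gives $\Pr\{p(X)=0\}=\Pr\{p(Y+\xi v)=0\}=0$.
\end{proof}

What remains is the usual delta method. Like VGW, we start from the textbook result for a single sample, which does not involve the weights \citep[Lemma 3.9.23 and Example 3.9.24, with Theorems 3.6.1 and 3.9.11]{vdvw}.

\begin{fact}
Under condition (i) or (ii), for each cell $(j,t)$, the process $\sqrt n(\widehat Q_{jt}-Q_{jt})$ converges weakly in $\ell^\infty(\cQ)$ to a tight Gaussian process $W_{jt}$, and
\[
\sup_{h\in\BL}\Big|\E_Bh\big(\sqrt n(\widetilde Q_{jt}-\widehat Q_{jt})\big)-\E h(W_{jt})\Big|\overset{P}{\longrightarrow}0 .
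\]
\end{fact}

Fix a period $t$, let $\Gamma$ be either $\Phi_t$ or $\Psi_t$, and define the $\ell^\infty(\cQ)$-valued processes
\[
\G_n=\sqrt n\big(\Gamma(\widehat Q)-\Gamma(Q)\big),\qquad
\widetilde\G_n=\sqrt n\big(\Gamma(\widetilde Q)-\Gamma(\widehat Q)\big).
\]

\begin{theorem}\label{thm}
Let Assumption \ref{ass} hold, and suppose that $p(Q_s)\neq0$ for all $s\le t^*$. Then
\[
\sup_{h\in\BL}\big|\E_Bh(\widetilde\G_n)-\E h(\G_n)\big|\overset{P}{\longrightarrow}0 .
\]
For every non-degenerate Gaussian measure $\gamma$ on $\mathcal{H}$, the condition on $p$ excludes only a $\gamma$-null set of values of each $Q_s$.
\end{theorem}

This is Theorem A-1 of VGW, with an explicit exceptional set. In particular, suppose the population is itself random and each $Q_s$ has a law that is absolutely continuous with respect to a non-degenerate Gaussian measure. Then the condition on $p$ holds almost surely, whatever the dependence between periods.

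\begin{proof}
The last statement is part of Proposition \ref{prop}. For the first, let $Z_n=\sqrt n(\widehat Q-Q)$ and $\widetilde Z_n=\sqrt n(\widetilde Q-\widehat Q)$. By the single-sample result, both are $O_P(1)$ in $\mathbb{D}$ under the joint law of the data and the resampling. Furthermore,
\[
\delta_n:=\sup_{h\in\BL}\big|\E_Bh(\widetilde Z_n)-\E h(Z_n)\big|\overset{P}{\longrightarrow}0 .
\]
Indeed, both laws are products over the cells, so exchanging one cell at a time bounds $\delta_n$ by the sum of the corresponding single-cell distances.\footnote{For fixed $n$, the empirical quantile functions lie in the finite-dimensional space of step functions with jumps at multiples of $1/n$, so all these quantities are measurable. A $\BL$ function on a subspace of $\ell^\infty(\cQ)$ extends to a $\BL$ function on the whole space, so restricting to Borel functions does not change the distances.}

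The supremum norm dominates the $L^2(\cQ)$ norm. By Proposition \ref{prop} and the product rule applied to \eqref{eq:maps}, the map $\Gamma:\mathbb{D}\to\ell^\infty(\cQ)$ therefore has a Fr\'echet derivative $L$ at $Q$. Both $\widehat Q$ and $\widetilde Q$ lie within $O_P(n^{-1/2})$ of $Q$. Expanding $\Gamma$ around $Q$ at these two points gives
\[
\G_n=LZ_n+R_n,\qquad \widetilde\G_n=L\widetilde Z_n+\widetilde R_n,\qquad \|R_n\|_\infty+\|\widetilde R_n\|_\infty=o_P(1).
\]
Let $K=\max(1,\|L\|)$. If $h\in\BL$, then $(h\circ L)/K\in\BL$, and so
\[
\sup_{h\in\BL}\big|\E_Bh(\widetilde\G_n)-\E h(\G_n)\big|
\le K\delta_n+\E\min(2,\|R_n\|_\infty)+\E_B\min(2,\|\widetilde R_n\|_\infty).
\]
By bounded convergence, the second term and the expectation of the third tend to zero. Hence the right-hand side tends to zero in probability.
\end{proof}

\subsection{Which Populations Are Excluded?}

With two controls, $\lambda_1(f)$ is the regression coefficient
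\[
\theta=\frac{\langle f_0-f_2,\,f_1-f_2\rangle}{\|f_1-f_2\|^2}
\]
truncated to $[0,1]$, and $p(f)=\theta(1-\theta)\|f_1-f_2\|^4$. The excluded populations are exactly those at the two kinks of the truncation. With more controls, we claim only that $p\neq0$ is sufficient for differentiability.

An explicit condition is useful when the pre-treatment fit is exact, as identification arguments often assume. Exact fit forces the Gram determinant of the differences $f_j-f_0$ to vanish. Step 3 applies equally to that determinant, so exact fit is itself a Gaussian-null event, and an almost-everywhere statement says nothing about it. Theorem \ref{thm} still applies whenever $p\neq0$, for example to an exact fit by two controls with positive weights. By contrast, an exact fit that gives some control zero weight is always excluded. At any exact fit $A(f)\lambda=\one$, so $D_{\{1,\dots,J\},j}(f)=\lambda_j\det A(f)$, which vanishes if $\lambda_j=0$. This is a boundary problem of the kind in which the bootstrap can fail \citep{andrews}, and we make no claim of consistency there.

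\subsection{Discussion}

A general Lipschitz map on a Hilbert space can have a complicated set of non-differentiability points, which is why the route through Lipschitz continuity needs deep theorems. The synthetic control weights have only finitely many smooth pieces. Using this structure, we need no Lipschitz estimate for the weights and never compute their derivative. We also obtain Fr\'echet differentiability, so the delta method reduces to a first-order expansion without tangent spaces. The one substantial result we import, the bootstrap for the quantiles of a single sample, is also an input to VGW's proof.

\section{Conclusion}\label{sec:conclusion}

Outside the zero set of one polynomial, the distributional synthetic control weights coincide locally with a least-squares formula on a fixed set of controls. That zero set is null under every non-degenerate Gaussian measure. Together with the classical bootstrap for sample quantiles, these two facts prove the theorem of Van Dijcke, Gunsilius and Wright and give an explicit condition under which its conclusion holds.

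\begin{thebibliography}{99}

\bibitem[Alvarez and Orestes(2026)]{alvarez}
Alvarez, L. A. F. and Orestes, V. M. (2026), `Quantile mixture models: Theory and applications', arXiv:2612.35512.

\bibitem[Andrews(2000)]{andrews}
Andrews, D. W. K. (2000), `Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space', \emph{Econometrica} 68(2), 399--405.

\bibitem[Aronszajn(1976)]{aronszajn}
Aronszajn, N. (1976), `Differentiability of Lipschitzian mappings between Banach spaces', \emph{Studia Mathematica} 57, 147--190.

\bibitem[Bogachev(2016)]{bogachev}
Bogachev, V. I. (2016), `Distributions of polynomials on multidimensional and infinite-dimensional spaces with measures', \emph{Russian Mathematical Surveys} 71(4), 703--749.

\bibitem[Bolte et al.(2011)]{bolte}
Bolte, J., Daniilidis, A. and Lewis, A. S. (2011), `Generic optimality conditions for semialgebraic convex programs', \emph{Mathematics of Operations Research} 36(1), 55--70.

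\bibitem[Canen and Song(2025)]{canen}
Canen, N. and Song, K. (2025), `Simple inference on a simplex-valued weight', arXiv:2501.15692.

\bibitem[Dafermos(1988)]{dafermos}
Dafermos, S. (1988), `Sensitivity analysis in variational inequalities', \emph{Mathematics of Operations Research} 13(3), 421--434.

\bibitem[Gunsilius(2023)]{gunsilius}
Gunsilius, F. (2023), `Distributional synthetic controls', \emph{Econometrica} 91(3), 1105--1117.

\bibitem[Gunsilius and Van Dijcke(2025)]{disco}
Gunsilius, F. and Van Dijcke, D. (2025), `disco: Distributional synthetic controls', arXiv:2501.07550.

\bibitem[Markowitz(1956)]{markowitz}
Markowitz, H. (1956), `The optimization of a quadratic function subject to linear constraints', \emph{Naval Research Logistics Quarterly} 3, 111--133.

\bibitem[Pataki and Tun\c{c}el(2001)]{pataki}
Pataki, G. and Tun\c{c}el, L. (2001), `On the generic properties of convex optimization problems in conic form', \emph{Mathematical Programming} 89, 449--457.

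\bibitem[van der Vaart and Wellner(1996)]{vdvw}
van der Vaart, A. W. and Wellner, J. A. (1996), \emph{Weak Convergence and Empirical Processes}, Springer, New York.

\bibitem[Van Dijcke et al.(2026)]{vgw}
Van Dijcke, D., Gunsilius, F. and Wright, A. (2026), `Return to office and the tenure distribution', \emph{Review of Economics and Statistics}, forthcoming. arXiv:2405.04352, first posted May 2024; version of September 24, 2026.

\bibitem[Werenski et al.(2022)]{werenski}
Werenski, M., Jiang, R., Tasissa, A., Aeron, S. and Murphy, J. M. (2022), `Measure estimation in the barycentric coding model', arXiv:2201.12195.

\bibitem[Wied(2026)]{wied}
Wied, D. (2026), `A synthetic control approach to conditional distributional treatment effects', arXiv:2606.09625.

\bibitem[Wolfe(1976)]{wolfe}
Wolfe, P. (1976), `Finding the nearest point in a polytope', \emph{Mathematical Programming} 11, 128--149.

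\bibitem[Zaj\'{\i}\v{c}ek(2015)]{zajicek}
Zaj\'{\i}\v{c}ek, L. (2015), `Hadamard differentiability via G\^ateaux differentiability', \emph{Proceedings of the American Mathematical Society} 143(1), 279--288.

\end{thebibliography}

\end{document}
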